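\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Rhat}{\hat{\mathsf{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{A Short Proof of Confirmation Bias\\ in Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clustering algorithm that is given nothing but noise can return an image of its own initialization. Balanov, Bendory, and Huleihel made this precise for Gaussian mixture models. They showed that after one iteration of $K$-means or expectation-maximization on pure Gaussian noise, every estimated centroid has a nonzero limit that is positively correlated with its initial template. Their proof applies Gaussian integration by parts to the softmax function, and reaches $K$-means through a zero-temperature limit and an estimate on near-ties.

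We give a short proof of all four parts of their theorem. Along every line parallel to a template, the weight assigned to that template rises monotonically from zero to one. Strict positivity then follows, for both algorithms at once, from the symmetry of a single normal variable. The proof allows linearly dependent templates and justifies the convergence of expectations. It also gives a bound on the angle between each estimate and its template.
\end{abstract}

\section{Introduction}

Confirmation bias occurs in statistical estimation when a procedure reproduces the analyst's hypothesis although the data carry no evidence for it. A well-known instance is \emph{Einstein from noise}: images of pure noise, once aligned to a portrait and averaged, resemble the portrait. The effect is a recognized hazard in cryo-electron microscopy \cite{Henderson,EfN}.

\paragraph{Confirmation bias in GMMs.}
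Balanov, Bendory, and Huleihel \cite{BBH} studied this effect in Gaussian mixture models (GMMs). They initialize $K$-means \cite{Lloyd} or expectation-maximization (EM) \cite{DLR} at distinct templates of equal norm, and run one iteration on pure noise. Their main theorem \cite[Theorem 3.1]{BBH} says that, as the sample grows, each estimate has a nonzero limit and a positive correlation with its template. For $K$-means, it also bounds the average correlation from below and shows that each estimate correlates best with its own template.

The substantial claim is that the correlation is strictly positive for \emph{each} template. This is not visible one observation at a time, since an observation may be negatively correlated with all the templates, including the one it is assigned to.

\paragraph{Previous proofs.}
The argument of \cite[Appendices A.3--A.5]{BBH} introduces softmax weights $p_{\ell,\beta}$ with an inverse temperature $\beta$. Gaussian integration by parts expresses the correlation through the quantities $\beta\,\E[p_{\ell,\beta}\,p_{k,\beta}]$, which settles EM. For $K$-means one lets $\beta\to\infty$, and must show that these quantities stay away from zero. This is done by estimating the probability that two scores are within order $1/\beta$ of a tie. That estimate uses a joint density for the scores, which exists only for linearly independent templates. It is therefore unavailable for an antipodal pair, or when the templates outnumber the dimension.

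Short arguments are known for related statements. For the cyclic shifts of one signal, \cite[Proposition 5.1]{EfN} gives a positive correlation under general noise, but it concerns the average over all classes. For spherical $K$-means, Balanov and Bendory \cite[Lemma 3.3 and Theorem 4.2]{Spherical} note that a centroid stays in its Voronoi cell, and bound its angle to the template by the covering radius. This yields positivity when that radius is below $\pi/2$. For an individual template in a general configuration, the proof in \cite{BBH} is the only earlier one we know. This leads us to ask:
\begin{quote}
\emph{Can the bias toward each template be read directly from the assignment rule?}
\end{quote}

\paragraph{Main results.}
It can. Because the templates have equal norms, moving an observation in the direction of one template increases that template's advantage over every competitor. With the orthogonal part of the noise held fixed, the assignment weight is thus a monotone function of one standard normal variable, and it favors that variable's positive values. This observation (Lemma~\ref{lem:positive}) replaces the integration by parts, the limit in $\beta$, and the estimate on near-ties.

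Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} states the theorem of \cite{BBH} (Theorem~\ref{thm:main}) and an angle bound that follows from the same lemma (Proposition~\ref{prop:angle}). Section~\ref{sec:outlook} discusses the scope of the method, and the appendices give the proofs. No result of \cite{BBH} is assumed, and the only limit theorem we use is the strong law of large numbers.

\paragraph{Sources of the ideas.}
The one-dimensional step is a strict form of Chebyshev's association inequality for monotone functions; see \cite[Chapter 2]{BLM}. Separating the noise along one of several equal-energy signals is familiar from Berlekamp's tangential bound in coding theory \cite{Berlekamp}. A related device appears in \cite{EfN}, which, under cyclic symmetry, conditions on one Fourier coefficient of the noise and compares its two signs. Our computations for parts 3 and 4 of the theorem were already short in \cite{BBH}, and we follow them, as we do for the use of the strong law. Our contribution is the direct proof of positivity. We also supply the passage from almost sure limits to limits of expectations, which the statement requires and \cite{BBH} leaves implicit.

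\section{Problem formulation}\label{sec:problem}

We recall the experiment of \cite{BBH} and write its two estimators in a common form.

\subsection{Gaussian mixture models}

Fix $d\geq1$ and $L\geq2$, and write $[L]=\{0,\dots,L-1\}$. An analyst fits a mixture of $L$ Gaussians with equal weights and identity covariances, starting from templates $x_0,\dots,x_{L-1}\in\R^d$ for the means. The data are in fact pure noise,
\[
n_0,\dots,n_{M-1}\stackrel{\mathrm{i.i.d.}}{\sim}\mathcal{N}(0,I_d),
\]
and $n$ denotes a generic observation. As in \cite{BBH}, the templates are distinct and have a common Euclidean norm. Consequently,
\begin{equation}\label{eq:slope}
\ip{x_\ell}{x_\ell-x_k}=\tfrac12\norm{x_\ell-x_k}^2>0,\qquad k\neq\ell.
\end{equation}

\subsection{Assignment algorithms}

Both algorithms return weighted averages
\begin{equation}\label{eq:estimator}
\hat x_\ell\triangleq\frac{\sum_{i=0}^{M-1}w_\ell(n_i)\,n_i}{\sum_{i=0}^{M-1}w_\ell(n_i)},\qquad \ell\in[L],
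\end{equation}
where the weight $w_\ell(v)\in[0,1]$ is a function of the \emph{margins} $\ip{v}{x_\ell-x_k}$, $k\neq\ell$.

\paragraph{The hard-assignment process.}
One iteration of $K$-means gives $n$ the label $\Rhat\triangleq\arg\max_\ell\ip{n}{x_\ell}$ and averages each class. Ties lie on finitely many hyperplanes and have probability zero. We may therefore take
\begin{equation}\label{eq:hard}
w_\ell(v)=\mathbf 1\{v\in\calV_\ell\},\qquad
\calV_\ell\triangleq\{v\in\R^d:\ip{v}{x_\ell-x_k}>0\text{ for all }k\neq\ell\}.
\end{equation}
By \eqref{eq:slope}, the open cone $\calV_\ell$ contains $x_\ell$. We set $\hat x_\ell=0$ when the class is empty. Any other fixed value gives the same limits, since the probability of an empty class decays exponentially in $M$.

\paragraph{The soft-assignment process.}
One iteration of EM uses the weights
\begin{equation}\label{eq:soft}
w_\ell(v)=\frac{e^{\ip{v}{x_\ell}}}{\sum_{k\in[L]}e^{\ip{v}{x_k}}}
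=\Bigl(1+\sum_{k\neq\ell}e^{-\ip{v}{x_\ell-x_k}}\Bigr)^{-1}.
\end{equation}

\section{Main results}\label{sec:main}

We first state the theorem, and then a quantitative consequence of its proof.

\subsection{Fundamental properties}

The following is \cite[Theorem 3.1]{BBH}. It is proved in Appendices~\ref{app:prelim} and~\ref{app:main}.

\begin{thm}\label{thm:main}
Let $L\geq2$, and let $x_0,\dots,x_{L-1}\in\R^d$ be distinct templates of equal norm.
\begin{enumerate}
\item (Non-vanishing.) Under either assignment rule, each $\hat x_\ell$ converges almost surely to a nonzero vector as $M\to\infty$.
\item (Positive correlation.) Under either assignment rule, for each $\ell\in[L]$,
\[
\lim_{M\to\infty}\E\ip{\hat x_\ell}{x_\ell}>0.
\]
\item (Average correlation.) Suppose that the templates have unit norm, and put $\rho=\min_{j\neq k}\ip{x_j}{x_k}$. Under hard assignment,
\[
\lim_{M\to\infty}\sum_{\ell=0}^{L-1}\E\ip{\hat x_\ell}{x_\ell}\,\pr[\Rhat=\ell]\geq\sqrt{\frac{1-\rho}{\pi}}>0.
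\]
\item (Consistency.) Under hard assignment, for all $k\neq\ell$,
\[
\lim_{M\to\infty}\bigl(\E\ip{\hat x_\ell}{x_\ell}-\E\ip{\hat x_\ell}{x_k}\bigr)>0.
\]
\end{enumerate}
\end{thm}

Equality of the norms is a standing assumption of \cite[Section 2.1]{BBH}, and it cannot be dropped. For $d=1$, $x_0=1$ and $x_1=2$, the rule \eqref{eq:hard} assigns exactly the negative observations to $x_0$.

\subsection{The angle to the template}

Resemblance between images is usually measured by normalized correlation. The next bound holds for each template and both algorithms, with no symmetry assumption. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Normalized correlation]\label{prop:angle}
In the setting of Theorem~\ref{thm:main}, under either assignment rule and for each $\ell\in[L]$, almost surely,
\[
\lim_{M\to\infty}\frac{\ip{\hat x_\ell}{x_\ell}}{\norm{\hat x_\ell}\,\norm{x_\ell}}
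\geq\min_{k\neq\ell}\frac{\norm{x_\ell-x_k}}{2\norm{x_\ell}}.
\]
Equality holds when $L=2$.
\end{proposition}

For two unit templates the right-hand side is $\sqrt{(1-\rho)/2}$, in agreement with the hard-assignment formulas of \cite{BBH} and \cite[Proposition 3.4]{Spherical}.

\section{Perspective and future work}\label{sec:outlook}

The proof traces the bias to the monotonicity of the assignment rule. We close with one extension and one limitation.

\paragraph{Other assignment rules.}
The proofs of parts 1 and 2 use only that the measurable weight $w_\ell$ rises monotonically from $0$ to $1$ along each line in the direction $x_\ell$. They apply unchanged to EM with any positive mixing weights and any postulated covariance $\sigma^2I_d$, since these choices only shift and rescale the margins in \eqref{eq:soft}.

\paragraph{Multiple iterations.}
After one iteration the estimates generally have different norms, so \eqref{eq:slope} may fail. Positive correlation is also not transitive. The long-run behavior of the two algorithms, raised as a question in \cite{BBH}, therefore needs a further idea.

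\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

Throughout this appendix, $\ell$ is fixed and $w_\ell$ is either of the weights \eqref{eq:hard} and \eqref{eq:soft}.

\subsection{Positive correlation}

\begin{lem}\label{lem:positive}
For every $u\in\calV_\ell$, and in particular for $u=x_\ell$,
\[
\E\bigl[w_\ell(n)\ip{n}{u}\bigr]>0.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
Rescale so that $\norm{u}=1$. Write $n=Z+Tu$, where $T=\ip{n}{u}$ has the standard normal density $\varphi$ and is independent of $Z$. Fix a value $z$ of $Z$, and put $g(t)=w_\ell(z+tu)$.

Since $u\in\calV_\ell$, every margin $\ip{z+tu}{x_\ell-x_k}$ is an affine function of $t$ with positive slope. By \eqref{eq:hard} or \eqref{eq:soft}, $g$ is therefore nondecreasing, with $g(-\infty)=0$ and $g(+\infty)=1$. Hence
\[
\E[T\,g(T)]=\int_0^\infty t\,\bigl(g(t)-g(-t)\bigr)\,\varphi(t)\,\mathrm{d}t>0,
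\]
because the integrand is nonnegative, and positive for all large $t$. Averaging over $Z$ proves the claim.
\end{proof}

\subsection{Asymptotic number of observations}

Define
\[
q_\ell\triangleq\E[w_\ell(n)],\qquad m_\ell\triangleq\E[w_\ell(n)\,n]/q_\ell.
\]
Here $q_\ell>0$, because $w_\ell$ is positive on the nonempty open set $\calV_\ell$.

\begin{lem}\label{lem:limit}
As $M\to\infty$, we have $\hat x_\ell\to m_\ell$ almost surely and $\E\norm{\hat x_\ell-m_\ell}\to0$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $N=\frac1M\sum_iw_\ell(n_i)n_i$ and $D=\frac1M\sum_iw_\ell(n_i)$, so that $N=D\hat x_\ell$. The strong law gives $N\to q_\ell m_\ell$ and $D\to q_\ell$ almost surely, which proves the first claim. For the second, write
\[
q_\ell(\hat x_\ell-m_\ell)=(N-q_\ell m_\ell)+(q_\ell-D)\,\hat x_\ell.
\]
Independence and $0\leq w_\ell\leq1$ give $\E\norm{N-q_\ell m_\ell}^2\leq d/M$ and $\E(q_\ell-D)^2\leq1/M$. Also, $\norm{\hat x_\ell}\leq\max_i\norm{n_i}$ by \eqref{eq:estimator}, so $(\E\norm{\hat x_\ell}^2)^2\leq\E\norm{\hat x_\ell}^4\leq M\,\E\norm{n}^4$. By the Cauchy--Schwarz inequality,
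\[
q_\ell\,\E\norm{\hat x_\ell-m_\ell}\leq\sqrt{d/M}+M^{-1/2}\bigl(M\,\E\norm{n}^4\bigr)^{1/4}\longrightarrow0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:limit}, every limit in the theorem exists and is obtained by replacing $\hat x_\ell$ with $m_\ell$.

\paragraph{Parts 1 and 2.}
Lemma~\ref{lem:positive} with $u=x_\ell$ gives $\ip{m_\ell}{x_\ell}>0$. In particular, $m_\ell\neq0$.

\paragraph{Part 3.}
Here $q_\ell=\pr[\Rhat=\ell]$. Choose $j\neq k$ with $\ip{x_j}{x_k}=\rho$, so that $2(1-\rho)=\norm{x_j-x_k}^2>0$. Using $\max\{a,b\}=\frac12(a+b+|a-b|)$, and $\E|T|=\sqrt{2/\pi}$ for a standard normal $T$, we get
\begin{align*}
\sum_{\ell}q_\ell\ip{m_\ell}{x_\ell}
=\E\max_\ell\ip{n}{x_\ell}
&\geq\E\max\{\ip{n}{x_j},\ip{n}{x_k}\}\\
&=\tfrac12\,\E|\ip{n}{x_j-x_k}|=\sqrt{\frac{1-\rho}{\pi}}>0.
\end{align*}

\paragraph{Part 4.}
For $k\neq\ell$,
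\[
\ip{m_\ell}{x_\ell-x_k}=\E\bigl[\ip{n}{x_\ell-x_k}\,\big|\,n\in\calV_\ell\bigr]>0,
\]
since this margin is positive throughout $\calV_\ell$. \qed

\section{Proof of Proposition~\ref{prop:angle}}

Put $\delta=\min_{k\neq\ell}\norm{x_\ell-x_k}$. For $0<r<\delta/2$, let $u=x_\ell-r\,m_\ell/\norm{m_\ell}$. By \eqref{eq:slope} and the Cauchy--Schwarz inequality,
\[
\ip{u}{x_\ell-x_k}\geq\tfrac12\norm{x_\ell-x_k}^2-r\norm{x_\ell-x_k}>0,\qquad k\neq\ell,
\]
so $u\in\calV_\ell$. Lemma~\ref{lem:positive} gives $\ip{m_\ell}{u}>0$, that is, $\ip{m_\ell}{x_\ell}>r\norm{m_\ell}$. Letting $r\uparrow\delta/2$ and applying Lemma~\ref{lem:limit} proves the inequality.

If $L=2$, then $w_\ell(n)$ depends only on the component of $n$ along $x_\ell-x_{1-\ell}$. The orthogonal component is independent of it and centered, so $m_\ell=c\,(x_\ell-x_{1-\ell})$ for a scalar $c$. By \eqref{eq:slope}, $\ip{m_\ell}{x_\ell}=c\delta^2/2$. This is positive, so $c>0$ and $\ip{m_\ell}{x_\ell}=\frac{\delta}{2}\norm{m_\ell}$. \qed

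\end{document}
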